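# Graded Caterpillars Are the Easiest Trees, up to Constants, in Tree-Flow Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares over the full cone of nonnegative leaking flows on a rooted tree, with Gaussian noise of level $\sigma$ and true root flow at most $V$. For fixed $V$ and $\sigma$, Ferudun found an $N$-vertex broom with worst-case normalized risk $O(\sqrt{\log N}/N)$. We show that the smallest such risk over all $N$-vertex trees has order $(\log N)^{1/4}/N$. This order is attained by a caterpillar whose leaf counts increase along its trunk. No broom attains it: the best broom has risk asymptotic to $V\sigma\sqrt{2\log N}/N$. More generally, for every size and height we give one caterpillar that is easiest up to a universal constant, simultaneously for all $V$ and $\sigma$, and we determine the order of its risk. The leaf counts are chosen so that the extreme leaf noise acts on the trunk almost as a small constant shift.

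## 1 The model and the comparison

For a rooted tree $T$ with $N$ vertices, the flow cone is

$$C_T=\Big\{\mu\in\mathbb R^N:\ \mu_v\ge\sum_{w\in\mathrm{ch}(v)}\mu_w\ \text{ for all }v\Big\}.$$

The data are $Y=\mu+\sigma G$ with $G$ standard Gaussian. The estimator of Chatterjee and Lafferty [2] is $\hat\mu=\Pi_{C_T}Y$, and we measure it by

$$\mathcal R_T(V,\sigma)=\sup_{\mu\in C_T,\ \mu_{\rm root}\le V}\frac1N\,\mathbb E_\mu\|\hat\mu-\mu\|^2. \tag{1}$$

The estimator itself does not use $V$.

Lafferty [4, p. 766] asked whether the star is the easiest tree. Ferudun [3, Theorem 1] showed that for this estimator it is not. Let $B(h,m)$ be the broom formed by a path on $h$ vertices, with the root at one end and $m$ extra leaves at the other. For fixed $V,\sigma$, that theorem gives risk $O(\sqrt{\log N}/N)$ for the broom with $h=\lceil\sqrt{\log N}\rceil$, against $\Omega(\log N/N)$ for the star. It leaves open the best rate among brooms and the best rate among all trees. We determine both.

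The *height* of a tree is the largest number of vertices on a path starting at the root. Given $2\le H\le N$, put $h=H-1$ and let $d>0$ solve

$$\sum_{i=1}^h e^{(id)^2/2}=N. \tag{2}$$

Round each summand up or down to an integer $n_i$ so that the sum stays equal to $N$ and the last summand is rounded up. This is possible because the fractional parts add up to an integer. The *graded caterpillar* $K(N,H)$ has a trunk $1,\dots,h$, rooted at $1$, with $n_i-1$ leaves attached to vertex $i$. It has $N$ vertices, and its height is $H$ because $n_h\ge2$. The cases $H=2$ and $H=N$ are the star and the path.

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. For $V,\sigma>0$ set

$$\rho=\min\{V/\sigma,\,N\},\qquad \psi=\min\big\{\rho^2,\ \rho\sqrt{\log(eN/\rho)}\big\},$$

$$\Gamma_H=\frac{\log N}{H}+\log H+\rho^{2/3}H^{1/3}+\psi .$$

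**Theorem 1.** *Let $N\ge3$, $2\le H\le N$ and $V,\sigma>0$. Every tree $T$ with $N$ vertices and height $H$ satisfies*

$$\mathcal R_T(V,\sigma)\ge c\,\frac{\sigma^2\Gamma_H}{N}, \tag{3}$$

*while*

$$\mathcal R_{K(N,H)}(V,\sigma)\le C\,\frac{\sigma^2\Gamma_H}{N}. \tag{4}$$

*Consequently,*

$$\min_{|T|=N}\mathcal R_T(V,\sigma)\asymp\frac{\sigma^2}{N}\Big(\log\log N+\rho^{1/2}(\log N)^{1/4}+\psi\Big). \tag{5}$$

*In particular, for fixed $V,\sigma$ and all sufficiently large $N$,*

$$\min_{|T|=N}\mathcal R_T(V,\sigma)\asymp V^{1/2}\sigma^{3/2}\,\frac{(\log N)^{1/4}}{N}. \tag{6}$$

For fixed $V,\sigma$, (3) shows that a sequence of trees can attain the order in (6) only if its height has order $(\log N)^{3/4}$. By (4), graded caterpillars of such heights do attain it.

The second theorem settles the case of brooms. They are far from optimal in the worst case, although a suitable broom is optimal at the zero signal up to an additive constant.

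**Theorem 2.** *For fixed $V,\sigma>0$, as $N\to\infty$,*

$$\min_{1\le h<N}\mathcal R_{B(h,N-h)}(V,\sigma)=(1+o(1))\,V\sigma\,\frac{\sqrt{2\log N}}{N}. \tag{7}$$

*At the zero signal,*

$$\min_{|T|=N}\sigma^{-2}\,\mathbb E_0\|\hat\mu\|^2=\tfrac12\log\log N+O(1), \tag{8}$$

*and the broom with $h=\lceil\log N\rceil$ attains (8) up to the $O(1)$ term.*

Here is the idea behind the construction. On a broom, the largest leaf noise effectively adds $\sqrt{2\log N}$ noise units to the last trunk observation. A signal that drops shortly before the end of the trunk keeps this disturbance from being averaged out. On $K(N,H)$, the largest leaf noise at vertex $i$ is about $id$. Summation by parts turns this into a shift of every trunk observation by $d$. Its squared length is at most $2(\log N)/h$, whatever the signal.

In the proofs we rescale to $\sigma=1$ and write $L=\log N$ and $r_T(\rho)=N\mathcal R_T(\rho,1)$. It suffices to treat $V=\rho\le N$. Indeed, the risk is nondecreasing in $V$, contraction of the projection gives $r_T\le N$, and $\psi=N$ when $\rho=N$.

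## 2 Projection and Gaussian facts

Let $Q$ be a closed convex cone. We use three standard properties of the projection:

$$\|\Pi_Qy\|^2=\langle y,\Pi_Qy\rangle=\sup_{t\in Q}\{2\langle y,t\rangle-\|t\|^2\}, \tag{9}$$

$$\|y-t\|^2\ge\|y-\Pi_Qy\|^2+\|t-\Pi_Qy\|^2\qquad(t\in Q), \tag{10}$$

$$\|\Pi_Qy-\Pi_Qy'\|^2\le\langle y-y',\Pi_Qy-\Pi_Qy'\rangle. \tag{11}$$

The statistical dimension of $Q$ is $\delta(Q)=\mathbb E\|\Pi_QG\|^2$. Thus $\delta(C_T)$ is the unnormalized risk at zero, and $r_T(\rho)\ge\delta(C_T)$.

Let $D=D_h=\{t\in\mathbb R^h:t_1\ge\dots\ge t_h\ge0\}$. The projection $u=\Pi_Dy$ is the positive part of the slope vector of the least concave majorant of the partial sums of $y$ (see [6, Chapter 1]). In particular,

$$u_1=\Big(\max_k\frac1k\sum_{i\le k}y_i\Big)_+,\qquad u_h=\Big(\min_k\frac1k\sum_{i>h-k}y_i\Big)_+,\qquad \sum_iu_i=\max_{0\le k\le h}\sum_{i\le k}y_i. \tag{12}$$

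We quote two results about $D$. The first, from Amelunxen, Lotz, McCoy and Tropp [1], is

$$\delta(D_h)=\frac12\sum_{i=1}^h\frac1i. \tag{13}$$

The second is Zhang's isotonic risk bound [8]; see also [2, eq. (1.8)]. If $a$ is standard Gaussian in $\mathbb R^h$, $\theta\in D$, $\theta_1\le\rho$ and $s>0$, then

$$\mathbb E\|\Pi_D(\theta+sa)-\theta\|^2\le C\big(s^{4/3}\rho^{2/3}h^{1/3}+s^2\log(eh)\big). \tag{14}$$

The bound is usually stated without the constraint $t_h\ge0$. Taking positive parts only reduces the error.

If $g_1,g_2,\dots$ are independent standard Gaussians and $W=\max(0,g_1,\dots,g_m)$ with $m\ge0$, the classical estimate for the mean and Gaussian concentration give

$$\big|\mathbb EW-\sqrt{2\log(m+1)}\big|\le C,\qquad \mathbb P(|W-\mathbb EW|>x)\le2e^{-x^2/2}. \tag{15}$$

For $S_\ell=g_1+\dots+g_\ell$, Lévy's inequality and Doob's inequality, in its forward and reversed forms, give

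$$\mathbb E\max_{0\le\ell\le k}S_\ell\le\sqrt k,\qquad \mathbb E\sup_{\ell\ge1}\frac{S_\ell^2}{\max(\ell,k)^2}\le\frac8k\qquad(k\ge1). \tag{16}$$

The following consequence of (14) uses an integration over noise levels, of the kind developed by Pathak and Zhivotovskiy [5].

**Lemma 3.** *For $a,\theta$ as in (14), put $F(s)=\sup_{t\in D}\{2s\langle a,t-\theta\rangle-\|t-\theta\|^2\}$. Then*

$$\mathbb EF(1)\le C\big(\rho^{2/3}h^{1/3}+\log(eh)\big).$$

*Proof.* We have $F(s)=s^2\|a\|^2-\operatorname{dist}(\theta+sa,D)^2$, and the supremum is attained at $u_s=\Pi_D(\theta+sa)$. Hence $F$ is continuously differentiable, with $F'(s)=2\langle a,u_s-\theta\rangle$. It follows that $(F(s)/s)'=s^{-2}\|u_s-\theta\|^2$. Since $0\le F(s)\le s^2\|a\|^2$, we get $F(1)=\int_0^1s^{-2}\|u_s-\theta\|^2\,ds$. Take expectations and apply (14). $\square$

## 3 The caterpillar upper bound

Consider a trunk $1,\dots,h$, rooted at $1$, with any number of leaves at each vertex. Write a vector as $(t,x)$, with trunk coordinates $t_i$ and leaf coordinates $x_{ij}$, and put $t_{h+1}=0$. The vector is a flow exactly when

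$$x_{ij}\ge0,\qquad \sum_jx_{ij}\le t_i-t_{i+1}\quad(1\le i\le h). \tag{17}$$

In that case $t\in D$ and $\|x\|\le\|x\|_1\le t_1$. Write $\mu=(\theta,\xi)$, $G=(a,b)$ and $\hat\mu=(\hat t,\hat x)$, where $\theta_1\le\rho$. Let $W_i=\max(0,\max_jb_{ij})$, which is zero if vertex $i$ has no leaves.

The main step compares $\hat\mu$ with an isotonic regression on the trunk. It is deterministic.

**Lemma 4.** *Let $\phi_0=0$ and $\phi_1,\dots,\phi_h\in\mathbb R$. Put*

$$y_i=\theta_i+a_i+\phi_i-\phi_{i-1},\qquad u=\Pi_Dy,\qquad \varepsilon=\max_i|W_i-\phi_i|.$$

*Then*

$$\|\hat\mu-(u,\xi)\|\le u_1+\rho+3\varepsilon. \tag{18}$$

*Proof.* Summation by parts gives $\sum_i(\phi_i-\phi_{i-1})t_i=\sum_i\phi_i(t_i-t_{i+1})$. So, up to a term not depending on $(t,x)$, the objective $\|Y-(t,x)\|^2$ equals

$$\|y-t\|^2+\|x-\xi\|^2+2P(t,x),\qquad P(t,x)=\sum_i\phi_i(t_i-t_{i+1})-\langle b,x\rangle .$$

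By (17), every flow satisfies

$$P(t,x)\ge\sum_i(\phi_i-W_i)(t_i-t_{i+1})\ge-\varepsilon t_1.$$

Extend $u$ to a flow $(u,x^*)$ as follows. Whenever $W_i>0$, put the value $u_i-u_{i+1}$ on one leaf of $i$ whose noise is $W_i$. Put zero on all other leaves. Then

$$P(u,x^*)=\sum_i(\phi_i-W_i)(u_i-u_{i+1})\le\varepsilon u_1.$$

Since $x^*$ and $\xi$ are nonnegative, we also have $\|x^*-\xi\|^2\le u_1^2+\rho^2$.

Let $z$ be the left side of (18). Compare the objective at $\hat\mu$ and at $(u,x^*)$, and apply (10) to $D$. As $\hat t_1\le u_1+z$, this gives

$$z^2\le u_1^2+\rho^2+2\varepsilon(u_1+\hat t_1)\le u_1^2+\rho^2+4\varepsilon u_1+2\varepsilon z.$$

Thus $(z-\varepsilon)^2\le(u_1+\rho+2\varepsilon)^2$, which proves (18). $\square$

We now prove (4). Let the tree be $K(N,H)$, so that $h=H-1$, and put $\Lambda=\log(eN/\rho)\ge1$.

Suppose first that $\rho^2\le\Lambda$, so that $\psi=\rho^2$. Apply Lemma 4 with $\phi_i=id$. Then $u=\Pi_D(\theta+a+d\mathbf 1)$, and the last summand of (2) shows that $hd\le\sqrt{2L}$.

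Rounding changes each summand by a factor of at most two, so $|\sqrt{2\log n_i}-id|\le\sqrt{2\log2}$. By (15) and a union bound, $\mathbb E\varepsilon^2\le C\log(eh)$. By (12) and (16) with $k=1$, we have $\mathbb Eu_1^2\le C(\rho^2+d^2+1)$. Finally, contraction gives

$$\|u-\theta\|\le\|\Pi_D(\theta+a)-\theta\|+d\sqrt h,\qquad d^2\le hd^2\le 2L/h.$$

Combining these estimates with (14) and (18), we obtain

$$\mathbb E\|\hat\mu-\mu\|^2\le C\Big(\frac Lh+\log(eh)+\rho^{2/3}h^{1/3}+\rho^2\Big)\le C\,\Gamma_H .$$

Suppose next that $\rho^2>\Lambda$, so that $\psi=\rho\sqrt\Lambda$. Here the usual thresholding argument for an $\ell_1$ constraint suffices. Let $\Delta=\hat\mu-\mu$ and $\lambda=\sqrt{2\Lambda}$. By (11), $\|\Delta\|^2\le2\langle G,\Delta\rangle-\|\Delta\|^2$. On the leaves use the inequality $2\beta w-w^2\le2\lambda|w|+(|\beta|-\lambda)_+^2$. This gives

$$\|\Delta\|^2\le F(1)+2\lambda\|\hat x-\xi\|_1+\sum_{i,j}(|b_{ij}|-\lambda)_+^2 .$$

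Now $\|\hat x-\xi\|_1\le\hat t_1+\theta_1\le2\rho+\|\Delta\|$, and $2\lambda\|\Delta\|\le\frac12\|\Delta\|^2+2\lambda^2$. Also $\mathbb E(|b_{ij}|-\lambda)_+^2\le e^{-\lambda^2/2}=\rho/(eN)$. Therefore

$$\mathbb E\|\Delta\|^2\le2\,\mathbb EF(1)+8\lambda\rho+4\lambda^2+\rho .$$

The last three terms are at most $C\rho\sqrt\Lambda$. Lemma 3 completes the proof of (4).

## 4 The lower bound for every tree

Let $T$ have $N\ge2$ vertices and height $H$. Let $p_v$ be the indicator of the path from the root to $v$. It is a flow, $\|p_v\|^2\le H$, and $\|p_v-p_w\|^2$ is the graph distance between $v$ and $w$.

We begin at the zero signal. The next lemma refines the bound of order $\log(N/H)/H$ in [2, Theorem 2.3].

**Lemma 5.** *For a universal constant $C_0$,*

$$\delta(C_T)\ge\tfrac12\log H+\big(\sqrt{2L/H}-C_0\big)_+^2\ge\tfrac12\log H+\big(L/H-C_0^2\big)_+ . \tag{19}$$

*Proof.* Let $X=\max_v\langle G,p_v\rangle$, attained at $v^*$. At least $N/2$ vertices have depths of the same parity, and they are at pairwise distance at least two. The Sudakov–Fernique inequality compares the corresponding variables $\langle G,p_v\rangle$ with independent standard Gaussians. With (15) it gives $\mathbb EX\ge\sqrt{2L}-C$.

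Fix a root path on $H$ vertices and let $a$ be the noise along it. Extend $u=\Pi_{D_H}a$ by zero to a flow on $T$. For a constant $\alpha\ge0$, test (9) at $u+\alpha p_{v^*}$. Since $\langle G,u\rangle=\|u\|^2$ and $\langle u,p_{v^*}\rangle\le\sum_iu_i$,

$$\|\Pi_{C_T}G\|^2\ge\|u\|^2+2\alpha\Big(X-\sum_iu_i\Big)-\alpha^2H .$$

By (12) and (16), $\mathbb E\sum_iu_i\le\sqrt H$. Take expectations, use (13), and choose $\alpha=(\mathbb EX-\sqrt H)_+/H$. This proves the first inequality. The second follows from $(x-C_0)_+^2\ge x^2/2-C_0^2$ for $x\ge0$. $\square$

The remaining terms of $\Gamma_H$ come from bounds that hold for every estimator. Wang [7] has determined the minimax risk on every tree, and we claim no novelty for these bounds. We prove what is needed directly, borrowing two devices from [7]: dividing the root flow among edge-disjoint subtrees, and applying Fano's inequality group by group.

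Let $\beta_T(\tau)$ be the supremum of the Bayes risks, under the loss $\|\cdot\|^2$, of finitely supported priors on $\tau\operatorname{conv}\{p_v:v\in T\}$. Then $r_T(\rho)\ge\beta_T(\rho)$. If $T_1,\dots,T_k$ are edge-disjoint subtrees, each rooted at its top vertex $w_j$, then

$$\beta_T(k\tau)\ge\sum_{j=1}^k\beta_{T_j}(\tau). \tag{20}$$

To see this, draw independent flows on the $T_j$, extend each by the value $\tau$ along the path from the root to $w_j$, and add them. The sum is the fixed vector $\tau\sum_jp_{w_j}$ plus independent vectors supported on the disjoint sets $T_j\setminus\{w_j\}$. Hence the Bayes risks add.

**Lemma 6.** *With $n=H-1$, for every $\tau>0$,*

$$\beta_T(\tau)\ge c\min\{\tau^2n,\ \tau^{2/3}n^{1/3},\ n\}, \tag{21}$$

$$\beta_T(\tau)\ge c\min\{\tau^2,\ \log N\}. \tag{22}$$

*Moreover, $\beta_T(\rho)\ge c\psi$ for $0<\rho\le N$.*

*Proof.* The parameter set contains a segment of length $\tau\sqrt n$. The uniform prior on two of its points at distance $\min(\tau\sqrt n,1)$ gives $\beta_T(\tau)\ge c\min(\tau^2n,1)$. This proves (21) when $\tau^2n\le1$, and (22) when $\tau\le1$.

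If $\tau^2n>1$, put $k=\lfloor\min\{(\tau^2n)^{1/3},n\}\rfloor$. A longest root path contains $k$ edge-disjoint paths, each with at least $n/(2k)$ edges. Since $(\tau/k)^2n/(2k)\ge1/2$, the two-point bound and (20) give $\beta_T(\tau)\ge ck$. This proves (21).

For (22), let $\tau\ge1$ and $\beta=\beta_T(\tau)$. We may assume that $\beta<\tau^2/4$. An *$\ell$-fan* is a family of downward paths on $\ell$ vertices that start at distinct vertices of equal depth, and that all lie strictly below, and within distance $2\ell$ of, one vertex $w$. Let $f_\ell$ be the largest size of an $\ell$-fan. We claim that

$$f_\ell\le16\,\ell\,e^{16\beta/\ell}. \tag{23}$$

Put $q=\lfloor f_\ell/\ell\rfloor$. The claim is clear if $q<16$. Otherwise form $\ell$ disjoint groups of $q$ paths from a largest fan. Choose a path $J_g$ uniformly and independently in each group $g$, and let $v_g$ be its lowest vertex. Set

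$$\mu=\tau p_w+\alpha\sum_{g=1}^\ell(p_{v_g}-p_w),\qquad \alpha^2=\min\Big\{\frac{\tau^2}{\ell^2},\frac{\log q}{4\ell}\Big\}.$$

This prior is allowed because $\ell\alpha\le\tau$. By independence, the mutual informations satisfy

$$\sum_gI(J_g;Y)\le I(J_1,\dots,J_\ell;Y)\le\tfrac12\,\mathbb E\|\mu-\mathbb E\mu\|^2\le\alpha^2\ell^2\le\tfrac14\ell\log q .$$

As $\log2\le\frac14\log q$, Fano's inequality shows that any decoder misidentifies at least $\ell/2$ of the $J_g$ in expectation.

On the union of the paths in group $g$, the signal equals $\alpha$ on $J_g$ and zero elsewhere. Its $q$ possible values are at mutual squared distance $2\alpha^2\ell$. If an estimate is decoded to the nearest of these, an error costs at least $\alpha^2\ell/2$ on that group's coordinates. The groups have disjoint coordinates, so

$$\beta\ge\alpha^2\ell^2/4=\min\{\tau^2/4,\ (\ell\log q)/16\}.$$

Hence $\log q\le16\beta/\ell$, and (23) follows from $f_\ell\le2\ell q$.

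Fix a depth $m$ with $1\le m\le n$, the root having depth zero. Let $A_j$ be the set of ancestors at depth $(m+1-2^j)_+$ of the vertices at depth $m$. Thus $A_0$ is the whole level, and $A_j$ consists of the root once $2^j>m$. For $2^j\le m$, extend each member of $A_j$ downward to depth $m$. The paths below any one member of $A_{j+1}$ form a $2^j$-fan, so $|A_j|\le f_{2^j}|A_{j+1}|$. By (23),

$$\log|A_0|\le32\beta+C\log^2(eH).$$

There are $H$ levels, so $\log N\le32\beta+C\log^2(eH)$. Since $\tau\ge1$, (21) gives $\beta\ge cn^{1/3}\ge c\log^2(eH)$. Thus $\log N\le C\beta$, which proves (22).

For the last assertion, we show that if $k=1$ or $2\le k\le(N-1)/2$, then

$$\beta_T(\rho)\ge c\min\{\rho^2/k,\ k\log(eN/k)\}. \tag{24}$$

For $k=1$ this is (22). Otherwise put $q=\lfloor(N-1)/(2k)\rfloor$, and take a deepest vertex with at least $q$ edges below it. Each branch at this vertex has at most $q$ edges, so some union of branches has between $q$ and $2q$ edges. Remove those branches, keep the vertex, and repeat. This produces $k$ edge-disjoint subtrees, each with at least $q+1\ge\max\{2,N/(2k)\}$ vertices. Now (20) and (22) give (24).

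If $\rho\le1$, then (22) already gives $\beta_T(\rho)\ge c\psi$. If $\rho>1$, use (24) with $k=\max\{1,\lfloor\rho/(4\sqrt\Lambda)\rfloor\}$, where $\Lambda=\log(eN/\rho)$. This choice is allowed, and $\rho/(8\sqrt\Lambda)\le k\le\rho$. Therefore $k\log(eN/k)\ge\rho\sqrt\Lambda/8$, while $\rho^2/k\ge\psi$. $\square$

We can now prove (3). Since $H\ge2$, Lemma 5 gives $r_T(\rho)\ge c(L/H+\log H)$. Lemma 6 gives $r_T(\rho)\ge c\psi$. It remains to account for $\rho^{2/3}n^{1/3}$, where $n=H-1\ge H/2$. If $n^{-1/2}\le\rho\le n$, this is the minimum in (21). If $\rho<n^{-1/2}$, it is at most $1\le2\log H$. If $\rho>n$, it is at most $\rho\le\psi$. This proves (3).

To deduce (5), note that for every $H$,

$$\frac LH+\log H\ge\log L,\qquad \frac LH+\rho^{2/3}H^{1/3}\ge\Big(\frac LH\Big)^{1/4}\big(\rho^{2/3}H^{1/3}\big)^{3/4}=\rho^{1/2}L^{1/4}.$$

For the converse take $H=1+\lceil\min\{L,\ L^{3/4}\rho^{-1/2}\}\rceil$, which lies in $[2,N]$. Then

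$$\frac LH\le1+\rho^{1/2}L^{1/4},\qquad \log H\le\log(L+2),\qquad \rho^{2/3}H^{1/3}\le2\rho^{2/3}+\rho^{1/2}L^{1/4}.$$

Since $\rho^{2/3}\le1+\psi$ and $\log L\ge\log\log3>0$, we obtain (5). For fixed $\rho$ the middle term of (5) eventually dominates. This gives (6) and proves Theorem 1.

## 5 The best broom

We prove Theorem 2, starting with (8). By Lemma 5, every tree satisfies

$$\delta(C_T)\ge\tfrac12\log H+L/H-C_0^2\ge\tfrac12\log L-C_0^2 .$$

Now take the broom with $h=\lceil L\rceil$, in the notation of Section 3, and put $\gamma=W_h/h$. Every flow satisfies $\langle b,x\rangle\le W_ht_h\le\gamma\sum_it_i$. Hence, by (9),

$$\|\Pi_{C_T}G\|^2\le\|\Pi_D(a+\gamma\mathbf 1)\|^2\le\|\Pi_Da+\gamma\mathbf 1\|^2 .$$

The second inequality holds coordinatewise, because adding $\gamma\mathbf 1$ raises every slope of the concave majorant by $\gamma$. The variables $\gamma$ and $a$ are independent. By (12), (13), (15) and (16),

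$$\delta(C_T)\le\delta(D_h)+\frac{2\,\mathbb EW_h}{\sqrt h}+\frac{\mathbb EW_h^2}{h}=\tfrac12\log L+O(1).$$

This proves (8).

For (7), fix $\rho$ and put $M=\sqrt{2L}$ and $k=\lfloor M/\rho\rfloor$. We must show that the smallest value of $r_{B(h,N-h)}(\rho)$ is $(1+o(1))\rho M$. The error terms below may depend on $\rho$, but they are uniform in $h$ and $\mu$.

If $h<k$, the height is at most $k$, and Lemma 5 gives risk at least $(M/\sqrt k-C_0)_+^2=(1-o(1))\rho M$. If $h>N/2$, then (3) gives risk at least $c\rho^{2/3}N^{1/3}$, which eventually exceeds $\rho M$.

Let $k\le h\le N/2$. Apply Lemma 4 with $\phi_h=M$ and all other $\phi_i=0$. By (15), $\mathbb E\varepsilon^2=O(1)$. Since $M/h=O(1)$, (12) and (16) give $\mathbb Eu_1^2=O(1)$. Therefore

$$\big(\mathbb E\|\hat\mu-\mu\|^2\big)^{1/2}=\big(\mathbb E\|u-\theta\|^2\big)^{1/2}+O(1),\qquad u=\Pi_D(\theta+a+Me_h). \tag{25}$$

For the lower bound, let $\xi=0$, and let $\theta$ equal $\rho$ on the first $h-k$ trunk vertices and zero on the last $k$. The last $\ell$ entries of $\theta+Me_h$ have sum

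$$M+\rho(\ell-k)_+\ge\rho\max(\ell,k).$$

Let $S_\ell$ be the sum of the last $\ell$ entries of $a$, and put $Z=\max_\ell|S_\ell|/\max(\ell,k)$. By (12), $u_h\ge(\rho-Z)_+$. All coordinates of $u$ are at least $u_h$, so $\|u-\theta\|\ge\sqrt k(\rho-Z)$. By (16),

$$\big(\mathbb E\|u-\theta\|^2\big)^{1/2}\ge\rho\sqrt k-\sqrt8 .$$

With (25), the risk is at least $(1-o(1))\rho M$.

For the upper bound, take $h=\lceil L\rceil$, which lies in $[k,N/2]$ for large $N$. Let $\mu$ be any allowed signal and put $u^0=\Pi_D(\theta+a)$. By (11) and (12),

$$\|u-u^0\|^2\le M(u_h-u^0_h)\le Mu_h\le M\Big(\rho+\frac{|\sum_ia_i|+M}{h}\Big).$$

The right side has mean $\rho M+O(1)$. By (14), $\mathbb E\|u^0-\theta\|^2=O(L^{1/3})=o(M)$. The triangle inequality and (25) now bound the risk by $(1+o(1))\rho M$. This proves (7) and Theorem 2.

## 6 Scope and related work

The closest earlier result is Ferudun's [3], and the idea of damping leaf noise with a trunk comes from there. Equation (7) shows that the order of Ferudun's bound cannot be improved among brooms. The gain in (6) comes from grading the leaf counts, and from Lemma 4, which compares the estimate with an isotonic fit to the actual signal. The argument in [3] instead pays for the whole of $\|\mu\|^2$.

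Chatterjee and Lafferty [2] give general bounds for the cone estimator in terms of size and height, and sharper ones for bounded height and for parallel arms. Theorem 1 identifies, up to constants, the smallest risk possible at each size and height.

Wang [7] studies the minimax risk and the projection onto flows with a known root value. The observation that extreme leaf noise can pull a fitted flow through the trunk of a broom appears in [7, Theorem 5] for that projection, and the lower bound in (7) has the same cause. Minimax bounds alone cannot give (6): on the star, the zero estimator has normalized risk at most $2V^2/N$.

Both theorems concern the full-cone estimator under Gaussian noise. The leading constants in (7) and (8) are exact. Theorem 1 is sharp up to universal factors; we determine neither the leading constant in (6) nor an exact minimizer for finite $N$. No step relies on numerical computation.
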